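# Branching Probabilities Beyond the End of Follow-Up in Multi-Stage Models under Destination-Dependent Right Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

In a progressive multi-stage model, the fractional observation of a censored individual is the probability that the individual would have entered a given stage. It is usually computed by assuming that dropout does not depend on where the individual is heading. We ask whether it can be learned from the data when dropout does depend on this. In a stage with $m$ destinations, we let the dropout hazard be an unknown function of calendar time and of the unobserved destination. All $m$ hazards are identified if the stage has memory of order $m$, a rank condition that excludes Markov stages. Order $m-1$ does not suffice. If the $m$ dropout survival curves are also linearly independent, bounded follow-up identifies the branching probabilities, including the transitions that occur after the study has closed. This is impossible under ordinary stage-dependent censoring. Under regularity conditions, we estimate the dropout curves at rate $n^{-1/2}$ without smoothing. When entry into the stage continues until the study closes, the minimax rate for the branching probabilities is $n^{-1/(2m-2)}$ for $m\ge3$. For $m=2$ it is $(\log n/n)^{1/2}$, and our estimator attains the exact constant.

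## 1 Introduction

In ordinary survival analysis, censoring hides the time of an event. In a progressive multi-stage model, where individuals move down a tree of stages, it also hides their route. The probability that a censored individual would have entered a given stage is called a fractional observation (Datta and Satten, 2000). Zhang, Qiu and Datta (2025) use fractional observations and inverse probability of censoring weights (IPCW) to estimate the waiting time distribution $F_{j|k}(t)$ and the cumulative incidence $P_{jj'|k}(t)$ of stage $j$, given a visit to stage $k$. Both quantities contain the branching probabilities along the path from $k$ to $j$ as factors. Their process need not be Markov, and their censoring hazard may depend on the current stage.

In this paper, we ask whether fractional observations and branching probabilities can be recovered when the censoring hazard also depends on the stage to be entered next.

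Their six-stage breast cancer model illustrates the question. After local recurrence (stage 1), a patient either develops distant metastasis (stage 3) or dies without it (stage 4). Patients with occult metastatic disease may drop out at a different rate, so we give the two groups separate, unknown dropout hazards. The group is unobserved for every patient who drops out in stage 1, and for every patient still there when the study closes.

We show that both hazards are nevertheless determined by how the data vary with the time of recurrence, provided stage 1 is sufficiently non-Markov. Once the hazards are known and differ, the dropout rate of a cohort measures its composition. It therefore reveals the proportion who will ever reach stage 3, including those who do so after the study. Non-Markov dynamics and informative censoring together identify a quantity that neither identifies alone.

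Multi-stage methods for dependent censoring generally allow the censoring hazard to depend only on the observed past (Robins and Rotnitzky, 1992; Datta and Satten, 2002; Maltzahn et al., 2026). Some restriction is unavoidable (Tsiatis, 1975). Scharfstein et al. (1999) allow dependence on a future outcome and treat its strength as a sensitivity parameter. Covariates can identify dependent competing risks under structural assumptions (Heckman and Honoré, 1989). Exclusion restrictions identify the parameter of an Archimedean copula (Hiabu et al., 2025) and, without a copula model, ratios of covariate effects (Shih et al., 2026).

The closest idea, which we borrow, is that of a shadow variable: a variable that predicts the outcome but does not affect nonresponse given the outcome (d'Haultfœuille, 2010; Wang et al., 2014). Here the history at entry plays that role. Those results require every outcome to have a positive chance of being recorded, whereas an exit after the study closes is never recorded. Information beyond follow-up has previously been drawn from tail extrapolation (Escobar-Bach and Van Keilegom, 2019), and information on a latent class from an event that only that class can experience (Betensky and Schoenfeld, 2001). We assume neither a tail model nor a known relation among the dropout hazards.

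Our results are (i) identification under a finite rank condition of sharp order, (ii) root-$n$ estimation of the destination-specific weights, and (iii) minimax estimation of the branching probabilities for any number of destinations. To our knowledge, all three are new.

Section 2 states the methods and results. Section 3 verifies their conditions in specific models, and Section 4 discusses limitations. Proofs are in the Supplementary Material.

## 2 Methods

### 2.1 Notation and definition

Follow-up ends at a fixed time $\tau<\infty$, and censoring before $\tau$ is called dropout. Fix a stage $j$ of a finite progressive tree, and label the stages that can follow it $1,\dots,m$, where $m\ge2$. Probabilities refer to individuals observed to enter stage $j$ before $\tau$.

| Symbol | Meaning |
|---|---|
| $T,\ U$ | Uncensored entry and exit times |
| $D$ | Destination, the stage entered at time $U$ |
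| $H$ | History at entry: $T$, earlier entry times and any baseline covariates |
| $C$ | Dropout time |
| $Y(t)$ | $I(U\wedge C>t)$ |
| $N_d(t)$ | $I(U\le t\wedge C,\ D=d)$ |
| $S_d(t\mid H)$ | $\Pr(U>t,\ D=d\mid H)$ |
| $p_d(H)$ | $\Pr(D=d\mid H)$ |

We observe $H$, and $Y$ and $N_d$ on $[T,\tau]$. We assume that $U$ has a density given $H$.

**Destination-dependent censoring** means that, given the covariates and the entire uncensored trajectory, the dropout hazard at $t\in(T,U)$ is $\lambda_D(t)$. The functions $\lambda_1,\dots,\lambda_m$ are unknown, bounded and measurable. Put
$$K_d(t)=\exp\Big\{-\int_0^t\lambda_d(u)\,du\Big\}.$$
Each stage has its own such hazards. Stage-dependent censoring is the case $\lambda_1=\dots=\lambda_m$.

Because the path to $j$ is unique, the chance of reaching it uncensored depends only on $H$. Hence $S_d$ is the same as in the uncensored population. Let $\omega(H)$ be the reciprocal of this chance, normalized to have mean one. It is bounded and bounded away from zero. Our target is $P=(P_1,\dots,P_m)$, where
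$$P_d=E\{\omega(H)p_d(H)\}.$$
This is the branching probability $P_{jd}(\infty)$ among all individuals who enter stage $j$ before $\tau$ in the uncensored experiment.

Define
$$y_d(t\mid H)=S_d(t\mid H)\frac{K_d(t)}{K_d(T)},\qquad g_d=-(\partial_t+\lambda_d)y_d .$$
The observed law given $H$ is determined by
$$E\{Y(t)\mid H\}=\sum_dy_d(t\mid H),\qquad E\{N_d(t)\mid H\}=\int_T^tg_d(u\mid H)\,du. \tag{1}$$
The dropout density is $q=\sum_d\lambda_dy_d$. The fractional observations of an individual who drops out at $t$ are proportional to $\lambda_d(t)y_d(t\mid H)$. For an individual still in the stage at $\tau$, they are proportional to $y_d(\tau\mid H)$.

A quantity is *identified* if it is the same in every model of this form with the same observed law. Competing models need not satisfy the smoothness or rank conditions below.

### 2.2 Identification from censored data

The idea is easiest to see for two destinations with differentiable, unequal hazards. Writing a dot for a time derivative,
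$$\dot q=-\lambda_1g_1-\lambda_2g_2+\sum_d(\dot\lambda_d-\lambda_d^2)y_d .$$
The last sum is a linear combination of the observable functions $y_1+y_2$ and $q$. At each time, $-\lambda_1$ and $-\lambda_2$ are therefore coefficients in a linear relation among observable functions of $H$. The following condition makes such coefficients unique.

**Definition 1.** Let $0\le a<\tau$. For a bounded vector-valued function $\phi(H)$ that vanishes when $T>a$, put
$$v_d(t)=E\{\phi(H)S_d(t\mid H)/K_d(T)\},\qquad a\le t\le\tau .$$
The stage has *memory of order $r$ after $a$* if, for some such $\phi$, each $v_d$ is in $C^{r-1}[a,\tau]$ and the $mr$ vectors
$$v_d^{(i)}(t),\qquad 1\le d\le m,\quad 0\le i<r,$$
are linearly independent for almost every $t$. It has *memory of order $r$* if this holds for every $a\in(0,\tau)$.

A stage is Markov if $S_d(t\mid H)=\Gamma_d(t)/\sum_{d'}\Gamma_{d'}(T)$ for some functions $\Gamma_d$. Then $\dot v_d$ is parallel to $v_d$, so a Markov stage never has memory of order two.

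For candidate curves $\tilde K_d$ with bounded hazards, define the observable process
$$Q_{\tilde K}(t)=Y(t)+\sum_d\tilde K_d(t)\int_T^t\frac{dN_d(u)}{\tilde K_d(u)} .$$
It retains individuals after they exit, and discounts them as though dropout had continued.

**Lemma 1.** *For $T\le t\le\tau$,*
$$E\{Q_K(t)\mid H,U,D\}=K_D(t)/K_D(T). \tag{2}$$
*More generally, with $\rho_d=K_d/\tilde K_d$,*
$$E\{Q_{\tilde K}(t)\mid H\}=\sum_d\tilde K_d(t)\Big\{\frac{p_d(H)}{\tilde K_d(T)}+\int_T^t\frac{S_d(u\mid H)}{K_d(T)}\,d\rho_d(u)\Big\}. \tag{3}$$

The right side of (2) does not involve $U$, so it makes no difference whether the exit occurs before or after $\tau$.

**Theorem 1.** *Suppose the stage has memory of order $m$. Then $K_1,\dots,K_m$ are identified on $[0,\tau]$. For almost every history for which they are linearly independent on $[T,\tau]$, the probabilities $p_d(H)$, the functions $S_d(\cdot\mid H)$ on $[T,\tau]$ and the fractional observations are identified. If the hazards are known on $[0,a)$, memory of order $m$ after $a$ suffices.*

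Thus $P$ is identified when this linear independence holds almost surely and the earlier stages identify $\omega$. Neither condition of Theorem 1 can be dropped, and the order $m$ cannot be lowered.

**Theorem 2.** *Even when $\omega$ is known, the following hold.*

*(a) Suppose the $K_d$ are linearly dependent on $[s,\tau]$ and $\Pr\{T\ge s,\ \min_dS_d(\tau\mid H)>0\}>0$. Then $P$ is not identified, even if the hazards are known.*

*(b) Suppose the stage is Markov, $\Gamma_2(\tau)>0$, and $\lambda_1$ is at most a constant multiple of $\lambda_2$. Then $P_1$ is not identified.*

*(c) For every $m\ge2$, there is a stage with memory of order $m-1$ and distinct constant dropout hazards in which neither the hazards nor $P$ are identified.*

Part (a) includes the familiar non-identifiability under stage-dependent censoring with insufficient follow-up. To prove Theorem 1, we differentiate the relation between two competing models repeatedly. If their hazards differ, this produces $m$ independent vectors in a space of dimension at most $m-1$. Details are in Web Appendices A and B.

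### 2.3 IPCW estimators for censored data

Consider $n$ i.i.d. individuals observed to enter the stage, with empirical mean $\mathbb P_n$. We use the following conditions.

**(C1)** The hazards are bounded by a known $M$ and vanish on $[0,a)$ for a known $a$. The density of $U$ given $H$ is uniformly bounded on $[T,\tau]$.

**(C2)** The stage has memory of order $m$ after $a$, with a known $\phi$. The vectors $v_1(t),\dots,v_m(t)$ are linearly independent at every $t\in[a,\tau]$.

**(C3)** For a known $b\in(a,\tau)$, each $K_d$ is in $C^{m-1}[b,\tau]$, and no nontrivial linear combination of them has $m$ zeros there, counted with multiplicity. The entry time has a bounded density on $[b,\tau)$.

**(C4)** The earlier stages provide estimates with $\max_i|\hat\omega_i-\omega(H_i)|=O_p(n^{-1/2})$.

The dropout-free period in (C1) lets a first cohort gather in the stage. It can be arbitrarily short, and at the root one can take $a=0$. Adding coordinates to $\phi$ preserves (C2). For $m=2$, the condition on $K_d$ in (C3) says that the hazards are continuous and unequal on $[b,\tau]$. For general $m$, distinct constant hazards on $[b,\tau]$ satisfy it.

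For a function $x$ on $[a,\tau]$, let
$$\|x\|_*=\sup_t|x(t)|+\sup_{t<\tau}\frac{|x(\tau)-x(t)|}{(\tau-t)^{1/4}} .$$
By (2), the process
$$R_n(\tilde K,\tilde\theta)(t)=\mathbb P_n\{\phi Q_{\tilde K}(t)\}-\sum_d\tilde\theta_d\tilde K_d(t)$$
has mean zero at the true $K$ and at $\theta_d=E\{\phi\,p_d(H)\}$. Let $(\hat K,\hat\theta)$ be a measurable minimizer of $\|R_n\|_*$, to within $1/n$. The minimum is over measurable hazards with values in $[0,M]$ that vanish before $a$, and over $|\tilde\theta_d|\le\sup|\phi|$. Only individuals with $T\le a$ are used.

**Theorem 3.** *Under (C1)–(C3), $\max_d\|\hat K_d-K_d\|_*=O_p(n^{-1/2})$.*

Applied to earlier stages, Theorem 3 supplies the weights in (C4). It also restores IPCW estimation of waiting times. Under (C1)–(C4), if $T+t\le\tau$ almost surely, then
$$\mathbb P_n\{\hat\omega\,N_d(T+t)\hat K_d(T)/\hat K_d(U)\}$$
estimates $P_{jd}(t)$ at rate $n^{-1/2}$, because the summand with true weights is bounded and unbiased.

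### 2.4 Fractional observation estimators for censored data

For each individual put $h=\tau-(T\vee b)$. Take $m$ equally spaced times $t_0=T\vee b<\dots<t_{m-1}=\tau$, and define
$$G=\big(K_d(t_l)/K_d(T)\big)_{l,d},\qquad \mathbf Q=\big(Q_K(t_l)\big)_l,\qquad \Psi=G^{-1}\mathbf Q .$$
Condition (C3) makes $G$ invertible. By (2),
$$E(\Psi_d\mid H,U,D)=I(D=d).$$
Thus $\Psi$ is an unbiased fractional observation, although its entries can fall outside $[0,1]$. For $m=2$ and $T\ge b$,
$$\Psi_1=\frac{Q_K(\tau)-k_2}{k_1-k_2},\qquad k_d=\frac{K_d(\tau)}{K_d(T)}. \tag{4}$$

Let $\hat\Psi$ use $\hat K$ in place of $K$, with $\hat\Psi=0$ if $\hat G$ is singular. Late entrants have nearly singular $G$, so we trim:
$$\hat P=\mathbb P_n\{\hat\omega\hat\Psi I(h\ge\epsilon_n)\},\qquad \epsilon_n=n^{-1/(2m-2)} .$$
Inverting an individual design matrix and trimming nearly singular cases are devices from random coefficient panel models (Chamberlain, 1992; Graham and Powell, 2012). Khan and Tamer (2010) study related slow rates for inverse weighting. Put
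$$r_n=(\log n/n)^{1/2}\quad(m=2),\qquad r_n=n^{-1/(2m-2)}\quad(m\ge3).$$

**Theorem 4.** *Assume (C1)–(C4).*

*(a) $\hat P-P=O_p(r_n)$. If $T$ is bounded away from $\tau$, then $\hat P-P=O_p(n^{-1/2})$.*

*(b) Let $m=2$, and suppose the measure $E\{\omega^2I(D=d,\ T\in ds)\}$ has a density tending to $\kappa_d$ as $s\uparrow\tau$. Then*
$$\frac{\hat P_1-P_1}{r_n}\ \xrightarrow{d}\ N(0,\sigma^2),\qquad \sigma^2=\frac{\kappa_1\lambda_1(\tau)+\kappa_2\lambda_2(\tau)}{2\{\lambda_1(\tau)-\lambda_2(\tau)\}^2}.$$

These rates cannot be improved even if the hazards are known. Let $\mathcal M_\eta$ consist of the models obtained from the given one by replacing $S_d(t\mid H)$ with $S_d(t\mid H)+w_d(H)$ on $[T,\tau]$, where
$$\sum_dw_d=0,\qquad |w|\le\eta,\qquad w=0\ \text{ if }T<\tau-\eta .$$
This changes only the destinations of late entrants who exit after $\tau$.

**Theorem 5.** *Assume (C1)–(C4). Suppose the density of $T$ and all $p_d(H)$ are bounded away from zero for $T$ near $\tau$. For all sufficiently small $\eta>0$, the following hold, with infima over all estimators.*

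*(a) The bound $O_p(r_n)$ in Theorem 4 is uniform over $\mathcal M_\eta$, and for some $c>0$,*
$$\liminf_n\ \inf_{\tilde P}\ \sup_{\mathcal M_\eta}\ \Pr(|\tilde P-P|\ge cr_n)>0 .$$

*(b) In the setting of Theorem 4(b), let $\ell\ge0$ be bounded, continuous and nondecreasing, and let $Z$ be standard normal. Then*
$$\liminf_n\ \inf_{\tilde P}\ \sup_{\mathcal M_\eta}\ E\,\ell(|\tilde P_1-P_1|/r_n)\ \ge\ E\,\ell(\sigma|Z|).$$
*The estimator $\hat P_1$ attains this bound as $n\to\infty$ and then $\eta\to0$.*

Theorem 3 is proved by turning the identification argument into a stability inequality. Theorem 4 rests on a bound of order $h^{3-2m}$ for the conditional variance of $\Psi$. Web Appendices C and D contain the proofs of Theorems 3–5.

### 2.5 Extension to a general multi-stage model

The argument can be repeated at every stage. It also allows dropout to depend on the whole future route, which in a tree is determined by the terminal stage $L$. Call a stage *regular* if it has only one destination, or if it has $m\ge2$ destinations, memory of order $m$, and curves $K_d$ that are almost surely linearly independent on $[T,\tau]$.

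**Corollary 1.** *(a) If every non-terminal stage is regular, the joint law of the uncensored trajectory on $[0,\tau]$ and the next stage entered after $\tau$, if any, is identified. If follow-up is unlimited and regularity holds for every $\tau$, all $F_{j|k}(t)$ and $P_{jj'|k}(t)$ are identified.*

*(b) Suppose instead that the dropout hazard in stage $j$ is $\lambda_{jL}(t)$. In each stage take $D=L$, and define $S_d$ among those observed to enter it. If every non-terminal stage is regular in this sense, follow-up to $\tau$ identifies the law of $L$. It thus identifies every $F_{j|k}(\infty)$ and $P_{jj'|k}(\infty)$. It also identifies each individual's fractional observation for every stage.*

At the root, memory must come from baseline covariates. Without them the root is Markov and Theorem 2(b) applies. If censoring at the root is instead assumed to be stage-dependent, the law of the trajectory on $[0,\tau]$ in part (a) remains identified.

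## 3 Case Studies

We check the conditions analytically for semi-Markov stages, where $S_d(t\mid H)=\bar S_d(t-T)$. Assume that $T$ has a positive continuous density on $(0,\tau]$ and that each $\bar S_d$ is smooth on $(0,\infty)$. Fix a compact interval $J\subset(0,a)$. For (C2), it suffices that at every $t\in[a,\tau]$ the functions
$$s\mapsto\bar S_d^{(i)}(t-s)/K_d(s),\qquad 1\le d\le m,\quad 0\le i<m, \tag{5}$$
be linearly independent on $J$. Indeed, as $t$ varies, their combinations with unit coefficient vectors form a compact subset of $C(J)$ that excludes zero. Averaging over the cells of a fine enough partition approximates this set uniformly. The cell indicators then serve as $\phi$.

**The six-stage model.** Take the semi-Markov design of Zhang et al. (2025) for stage 1, with logistic branching and no frailty. The waiting time density $f$ is Weibull with shape 3, or log-normal. After waiting time $u$, the next stage is 3 with probability $\chi(u)=1/(1+e^{-1-u})$. Assume (C1), so that $K_d=1$ on $J$. A linear relation in (5) has the form
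$$\alpha_1\bar S_1+\alpha_2\bar S_2=\gamma_1f\chi+\gamma_2f(1-\chi).$$
Differentiating and dividing by $f$ gives
$$-\alpha_1\chi-\alpha_2(1-\chi)=(\gamma_1-\gamma_2)\chi'+\{\gamma_1\chi+\gamma_2(1-\chi)\}f'/f .$$
This identity extends to $\mathbb C\setminus(-\infty,0]$, where $f'/f$ is analytic. At $u=-1+\mathrm i\pi$, the double pole forces $\gamma_1=\gamma_2$, and the simple pole then forces $\alpha_1=\alpha_2$. Since $f'/f$ is not constant, all four coefficients vanish.

Hence (C2) holds. Given (C4), Theorems 3–5 apply to any two hazards that are continuous and unequal on $[b,\tau]$. In contrast, the Markov design of Zhang et al. falls under Theorem 2(b).

**Any number of destinations.** Let $\bar S_d(u)=p_d\exp(-\mu_du^2)$ with $p_d,\mu_d>0$. Then $\bar S_d^{(i)}/\bar S_d$ is a polynomial of exact degree $i$. Exponentials of polynomials with nonconstant pairwise differences are linearly independent over the polynomials. So (C2) holds under (C1) whenever the $\mu_d$ are distinct. If instead the hazards are distinct constants on all of $[0,\tau]$, the same argument gives memory of order $m$ for any $\mu_d$, and Theorem 1 applies.

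## 4 Concluding Remarks

In a stage with enough memory, fractional observations can be learned from the data even though dropout depends on the destination. That dependence also carries information about transitions after the study. For two destinations, not knowing the dropout hazards costs nothing to first order.

The essential assumption is that the history does not affect the dropout hazard once the stage, time and destination are given. The same observed law can always be explained by dropout that depends on the history alone, so the choice between these explanations needs subject knowledge. Only destinations are recovered beyond $\tau$; exit times are not.

Several issues remain open. The estimation theory uses the initial dropout-free period in (C1), which identification does not need. The variance $\sigma^2$ diverges as the hazards approach a common positive value, so the results are not uniform near stage-dependent censoring. Finally, the criterion defining $\hat K$ is not convex, and we have not studied its computation or finite-sample performance.

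## Supplementary Material

We write $x\lesssim y$ when $x$ is at most a constant times $y$. Constants do not depend on $n$, the individual or the candidate parameters.

### Web Appendix A

#### Proof of Lemma 1

Condition on $(H,U,D)$. If $U>t$, then $Q_{\tilde K}(t)=I(C>t)$. Otherwise $Q_{\tilde K}(t)=I(C\ge U)\tilde K_D(t)/\tilde K_D(U)$. In both cases the conditional mean is
$$\tilde K_D(t)\,\rho_D(U\wedge t)/K_D(T).$$
Taking $\tilde K=K$ gives (2). Substituting $\rho_D(U\wedge t)=\rho_D(T)+\int_T^tI(U>u)\,d\rho_D(u)$ and averaging over $(U,D)$ gives (3). ∎

#### A uniqueness lemma

**Lemma 2.** *Let $v_1,\dots,v_m$ satisfy Definition 1 with $r=m$. Let $k_d>0$ and $x_d$ be real Lipschitz functions, and let $c_d$ be constant vectors. If*
$$\sum_dk_d(t)\Big\{c_d+\int_a^tv_d\,dx_d\Big\}=0\qquad(a\le t\le\tau),$$
*then every $x_d$ is constant.*

*Proof.* We first show that a Lipschitz matrix function $A$ satisfies
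$$\dot A(t)\ker A(t)\subset\operatorname{range}A(t)\quad\text{for almost every }t. \tag{A.1}$$
Suppose $A(t)z=0$ but $\dot A(t)z\notin\operatorname{range}A(t)$. Let $A(t)z_1,\dots,A(t)z_l$ be a basis of the range. As $s\to t$, the vectors
$$A(s)z_1,\ \dots,\ A(s)z_l,\ A(s)z/(s-t)$$
converge to independent vectors. So $t$ is an isolated point of the set where $A$ has rank $l$. There are only countably many such points, which proves (A.1).

Put $e_d(t)=c_d+\int_a^tv_d\,dx_d$. For $0\le r<m$, let $A_r$ have as columns all $e_d$ and all $v_d^{(i)}$ with $i<r$. Each $A_r$ is Lipschitz. At almost every $t$, (A.1) holds for all $A_r$, the $m^2$ vectors of Definition 1 are independent, and $\dot e_d=\dot x_dv_d$. Fix such a $t$, and suppose some $\dot x_d(t)\neq0$.

Let $\mathcal E$ be the span of the $e_d(t)$. Let $V_r$ be the span of the $v_d^{(i)}(t)$ with $i<r$, so that $V_0=\{0\}$. The vector $(k_d(t))_d$ lies in $\ker A_0(t)$, so $\dim\mathcal E\le m-1$. By (A.1), $\mathcal E$ contains $\sum_dk_d\dot x_dv_d$, which lies in $V_1\setminus V_0$.

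Suppose $\mathcal E$ meets $V_r\setminus V_{r-1}$, where $1\le r<m$. Then some $z\in\ker A_r(t)$ has a nonzero coefficient on one of the columns $v_d^{(r-1)}$. Since every $\dot e_d$ lies in $V_1$, we have $\dot A_rz\in V_{r+1}\setminus V_r$. By (A.1), also $\dot A_rz\in\mathcal E+V_r$. Hence $\mathcal E$ meets $V_{r+1}\setminus V_r$.

By induction, $\mathcal E$ meets $V_r\setminus V_{r-1}$ for $r=1,\dots,m$. This gives $\dim\mathcal E\ge m$, a contradiction. Thus $\dot x_d=0$ almost everywhere. ∎

#### Proof of Theorem 1

Let $(\tilde S,\tilde K)$ be a model with the same observed law. The mean $E\{Q_{\tilde K}(t)\mid H\}$ is determined by (1), so it is the same in both models. In the true model it is given by (3). In the competing model, (2) shows that it equals $\sum_d\tilde p_d(H)\tilde K_d(t)/\tilde K_d(T)$.

Subtract, multiply by $\phi$ and take expectations. For some constant vectors $c_d$,
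$$\sum_d\tilde K_d(t)\Big\{c_d+\int_a^tv_d\,d\rho_d\Big\}=0\qquad(a\le t\le\tau).$$
By Lemma 2, each $\rho_d$ is constant on $[a,\tau]$. Letting $a\downarrow0$, or using the known hazards before $a$, gives $\tilde K=K$.

Now (2) gives $\sum_d\{p_d(H)-\tilde p_d(H)\}K_d(t)/K_d(T)=0$ on $[T,\tau]$. Linear independence yields $\tilde p_d(H)=p_d(H)$. Finally,
$$S_d(t\mid H)=p_d(H)-\int_T^tg_d(u\mid H)\frac{K_d(T)}{K_d(u)}\,du .$$
This identifies $S_d$, $y_d$ and the fractional observations. ∎

#### Proof of Corollary 1

(a) In a stage with one destination, the exit hazard given $H$ equals the observed exit hazard. In every other stage, Theorem 1 identifies the law of $(U\wedge\tau,D)$ given $H$. Composing these conditional laws from the root gives the first claim. Letting $\tau\to\infty$ gives the second.

(b) The proof of Theorem 1 uses only the law of $H$ and the means in (1). With $D=L$, the process $N_d$ is no longer observed, but
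$$E\{N_d(t)\mid H\}=E\{I(U\le t\wedge C)\,p_d'\mid H\}.$$
Here $p_d'$ is the probability that $L=d$, given observed entry into the next stage and the history at that entry. It is known if only one terminal stage is then possible. Otherwise it is identified by Theorem 1, by induction from the terminal stages upward. Everyone is observed to enter the root, so there $\Pr(L=d)=Ep_d(H)$. The indicator of visiting any stage is a function of $L$, and the remaining claims follow. ∎

### Web Appendix B

#### Proof of Theorem 2

Given bounded hazards, any nonnegative absolutely continuous functions $y_d$ with $g_d\ge0$ and $\sum_dy_d(T\mid H)=1$ define a model. To see this, set $S_d=y_dK_d(T)/K_d(t)$ and spread the remaining mass after $\tau$. We leave the earlier stages unchanged, as well as the law of the later trajectory given an exit before $\tau$. By (1), it then suffices to preserve $\sum_dy_d$ and every $g_d$.

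(a) Let $\sum_d\gamma_dK_d=0$ on $[s,\tau]$, with $\gamma\ne0$. Choose a set of histories of positive probability on which $T\ge s$ and all $S_d(\tau\mid H)$ are bounded away from zero. On this set add $\varepsilon\gamma_dK_d(t)$ to $y_d$, for small $\varepsilon>0$. This preserves (1) and changes $p_d(H)$ by $\varepsilon\gamma_dK_d(T)$. Hence it changes $P$.

(b) We have $y_2(t\mid H)=z(H)k(t)$, where $z>0$ and $k=\Gamma_2K_2$ is bounded away from zero. Put
$$\tilde y_1=y_1+\varepsilon zK_1,\qquad \tilde y_2=y_2-\varepsilon zK_1,\qquad \tilde\lambda_2=\frac{\lambda_2k-\varepsilon\lambda_1K_1}{k-\varepsilon K_1},$$
and change nothing else. For small $\varepsilon>0$, $\tilde y_2$ is positive and $\tilde\lambda_2$ is nonnegative and bounded. Since $\dot K_1=-\lambda_1K_1$, both $g_1$ and $g_2$ are preserved. Every $p_1(H)$ strictly increases.

(c) Let $T=0$ and $\lambda_d=d$. Let $(\tilde\lambda_d)$ be a cyclic shift of $(\lambda_d)$ by one place. The numbers $\delta_d=\tilde\lambda_d-\lambda_d$ are nonzero and sum to zero.

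Let $\mathcal Z$ be the space of $m$-tuples of polynomials of degree at most $m-1$ that sum to zero. Take a basis $z^l$, $1\le l\le m(m-1)$. Let $H$ take the values $\pm l$, fix $\mu>m$, and put
$$z_d(t,\pm l)=-\delta_de^{-\mu t}\pm\varepsilon z_d^l(t),\qquad y_d=\frac{(\partial_t+\tilde\lambda_d)z_d}{\delta_d},\qquad \tilde y_d=\frac{(\partial_t+\lambda_d)z_d}{\delta_d}.$$
Then $\sum_d(y_d-\tilde y_d)=\sum_dz_d=0$ and $(\partial_t+\lambda_d)y_d=(\partial_t+\tilde\lambda_d)\tilde y_d$. At $\varepsilon=0$,
$$y_d=(\mu-\tilde\lambda_d)e^{-\mu t},\qquad \tilde y_d=(\mu-\lambda_d)e^{-\mu t},\qquad g_d=(\mu-\lambda_d)(\mu-\tilde\lambda_d)e^{-\mu t}.$$
All three stay positive on $[0,\tau]$ for small $\varepsilon>0$.

Give each value of $H$ probability proportional to $\sum_dy_d(0,H)$, and divide $y_d$ and $\tilde y_d$ by that sum. The two models have the same observed law. Their branching probabilities are proportional to $\mu-\tilde\lambda_d$ and $\mu-\lambda_d$ respectively, with the same normalizing constant, so they differ.

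It remains to check the memory. Take $\phi_l=I(H=l)-I(H=-l)$. Up to a common nonzero factor, the $l$th coordinate of $v_d$ is $e^{\lambda_dt}(\partial_t+\tilde\lambda_d)z_d^l/\delta_d$. A linear relation at time $t$ among the $v_d^{(i)}$ with $i\le m-2$ gives polynomials $\pi_d$ of degree at most $m-2$, not all zero, such that
$$\sum_d\pi_d(\partial_t)(\partial_t+\tilde\lambda_d)z_d(t)=0\qquad\text{for all }z\in\mathcal Z.$$
Taking $z$ with just two nonzero coordinates shows that the polynomials $\pi_d(x)(x+\tilde\lambda_d)$ all coincide. This common polynomial has degree at most $m-1$ and $m$ distinct roots. It is therefore zero, a contradiction. ∎

### Web Appendix C

#### Proof of Theorem 3

Write $R=ER_n$.

*Step 1: sampling error.* Put $N_0(t)=I(U\wedge C\le t)$ and $B_d=(\mathbb P_n-E)\phi N_d$ for $0\le d\le m$. Integration by parts gives
$$(R_n-R)(t)=(\mathbb P_n-E)\phi-B_0(t)+\sum_{d\ge1}\Big\{B_d(t)-\tilde K_d(t)\int_a^tB_d\,d(1/\tilde K_d)\Big\}.$$
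Uniformly over candidates, therefore,
$$\|R_n-R\|_*\lesssim|(\mathbb P_n-E)\phi|+\sum_d\|B_d\|_* .$$

For a pointwise measurable VC-subgraph class with envelope $F$, the expected supremum of $|(\mathbb P_n-E)f|$ is at most a constant times $(EF^2/n)^{1/2}$. The constant depends only on the VC index (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Apply this to the coordinates of $\phi\{N_d(\tau)-N_d(t)\}$ for $\tau-\delta\le t\le\tau$. By (C1), their envelope has second moment $\lesssim\delta$. Hence
$$E\sup_{\tau-\delta\le t\le\tau}|B_d(\tau)-B_d(t)|\lesssim(\delta/n)^{1/2}.$$
Divide by $(\delta/2)^{1/4}$ and sum over $\delta=2^{-l}(\tau-a)$, $l\ge0$. Together with $E|B_d(\tau)|\lesssim n^{-1/2}$, this gives $E\|B_d\|_*\lesssim n^{-1/2}$. Since $R(K,\theta)=0$,
$$\|R(\hat K,\hat\theta)\|_*\le2\sup\|R_n-R\|_*+1/n=O_p(n^{-1/2}). \tag{A.2}$$

*Step 2: stability.* Put $x_d=\rho_d-1$ and $c_d=\theta_d-\tilde\theta_d$, so that $x_d(a)=0$. By (3) and integration by parts,
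$$R(t)=\sum_d\tilde K_d(t)\Big\{c_d+\int_a^tv_d\,dx_d\Big\}=A(t)x(t)+\sum_d\tilde K_d(t)\Big\{c_d-\int_a^tx_d\dot v_d\,du\Big\}, \tag{A.3}$$
where $A$ has columns $\tilde K_dv_d$. By (C2), $A$ has a left inverse $A^+$ that is bounded and Lipschitz, uniformly over candidates. Thus
$$x=A^+R+x^\circ, \tag{A.4}$$
where the supremum and Lipschitz constant of $x^\circ$ are $\lesssim\nu:=|c|+\|x\|_\infty$.

We claim that $\nu\lesssim\|R\|_\infty$. Otherwise there is a sequence of candidates with $\nu>0$ and $\|R\|_\infty/\nu\to0$. By (A.4) and the Arzelà–Ascoli theorem, along a subsequence
$$x/\nu\to\bar x,\qquad c/\nu\to\bar c,\qquad \tilde K\to\bar K$$
uniformly. The limits $\bar x$ and $\bar K$ are Lipschitz, $\bar K_d>0$, $\bar x(a)=0$, and $|\bar c|+\|\bar x\|_\infty=1$. Divide the last expression in (A.3) by $\nu$, pass to the limit, and integrate by parts again:
$$\sum_d\bar K_d(t)\Big\{\bar c_d+\int_a^tv_d\,d\bar x_d\Big\}=0 .$$
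Lemma 2 gives $\bar x=0$. Since $\nu$ is bounded, $x\to0$, and so $\bar K=K$. Then $\sum_d\bar c_dK_d=0$, and (C3) gives $\bar c=0$. This contradiction proves the claim.

Now (A.4) gives $\|x\|_*\lesssim\|R\|_*$. Since $\tilde K_d-K_d=-\tilde K_dx_d$, the theorem follows from (A.2). ∎

### Web Appendix D

#### Proof of Theorem 4

*Step 1: known weights.* Consider the matrix of divided differences $K_d[t_0,\dots,t_l]$. By (C3), it is continuous and nonsingular for $t_0\in[b,\tau]$, including $t_0=\tau$. Its inverse is therefore bounded. It is obtained from $(K_d(t_l))$ by left multiplication with a matrix of norm $\lesssim h^{1-m}$. Hence
$$\|G^{-1}\|\lesssim h^{1-m}. \tag{A.5}$$

Let $\mathbf 1_D$ be the $D$th unit vector and put $W=\mathbf Q-G\mathbf 1_D$, so that $\Psi=\mathbf 1_D+G^{-1}W$. The vector $W$ is bounded. If $T\ge b$, dropout has conditional probability at most $Mh$. Without dropout, all entries of $\mathbf Q$ and $G$ lie in $[1-Mh,1]$. Together with (2), this gives
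$$E(W\mid H)=0,\qquad E(|W|+|W|^2\mid H)\lesssim h. \tag{A.6}$$
These relations also hold for $T<b$, where $h$ is a positive constant.

Write $I_n=I(h\ge\epsilon_n)$. The average $\mathbb P_n(\omega\Psi I_n)$ has bias $O(\epsilon_n)$ and variance
$$\lesssim n^{-1}\Big(1+\int_{\epsilon_n}^{\tau-b}h^{3-2m}\,dh\Big)\lesssim r_n^2. \tag{A.7}$$

*Step 2: estimated weights.* Let $\delta_n=\max_d\|\hat K_d-K_d\|_*$. For $T\le u\le t\le\tau$,
$$\frac{\hat K_d(t)}{\hat K_d(u)}-\frac{K_d(t)}{K_d(u)}=\frac{(\hat K_d-K_d)(t)-(\hat K_d-K_d)(u)}{\hat K_d(u)}+\{K_d(t)-K_d(u)\}\Big\{\frac1{\hat K_d(u)}-\frac1{K_d(u)}\Big\}.$$
It follows that $\|\hat G-G\|+|\hat{\mathbf Q}-\mathbf Q|\lesssim\delta_nh^{1/4}$. By Theorem 3,
$$\zeta_n:=\delta_n\epsilon_n^{5/4-m}=O_p(\epsilon_n^{1/4})=o_p(1).$$
We may therefore work on the event that $\zeta_n$ is below a small constant. There, for all $h\ge\epsilon_n$, (A.5) implies that $\hat G$ is invertible and
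$$\|\hat G^{-1}-G^{-1}\|\lesssim\delta_nh^{5/4-m}h^{1-m}\le\zeta_nh^{1-m}.$$
Decompose
$$\hat\Psi-\Psi=(\hat G^{-1}-G^{-1})W+\hat G^{-1}\{\hat{\mathbf Q}-\mathbf Q-(\hat G-G)\mathbf 1_D\}, \tag{A.8}$$
and average each term with weights $\omega I_n$.

The second term is $\lesssim\delta_nh^{5/4-m}$. Its average is $O_p(n^{-1/2})$ for $m=2$ and $O_p(\epsilon_n^{5/4})$ for $m\ge3$. Both are $o_p(r_n)$.

The first term is $\lesssim\delta_n$ when $T\le a$. For the other individuals, condition on all histories and on all data from those with $T\le a$. This fixes $\hat K$, and the remaining terms are independent and centered by (A.6). The conditional second moment of their average is
$$\lesssim\zeta_n^2\,n^{-1}\,\mathbb P_n(h^{3-2m}I_n)=o_p(r_n^2).$$

Finally, $|\hat\Psi|I_n\lesssim(1+h^{1-m}|W|)I_n$. By (A.6) and (C4), replacing $\omega$ with $\hat\omega$ costs
$$O_p(n^{-1/2})\Big(1+\int_{\epsilon_n}^{\tau-b}h^{2-m}\,dh\Big)=o_p(r_n).$$
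We conclude that
$$\hat P=\mathbb P_n(\omega\Psi I_n)+o_p(r_n). \tag{A.9}$$
With Step 1, this proves the first claim of (a). If $T$ is bounded away from $\tau$, then eventually $I_n=1$, $\Psi$ is bounded, and (A.8) is $\lesssim\delta_n$. This proves the second.

*Step 3: normal limit.* Let $m=2$, and put
$$\beta=\lambda_1(\tau)-\lambda_2(\tau),\qquad \bar q(H)=\sum_d\lambda_d(\tau)p_d(H).$$
Uniformly as $h\to0$, we have $k_1-k_2=-\beta h\{1+o(1)\}$ and $q(t\mid H)=\bar q(H)+o(1)$ on $[T,\tau]$. By (4), $\Psi_1$ is bounded when there is no dropout. After dropout, $\Psi_1^2=\{1+o(1)\}/(\beta h)^2$. Since $\log(1/\epsilon_n)=\frac12\log n$,
$$E(\omega^2\Psi_1^2I_n)=E\Big(\frac{\omega^2\bar q}{\beta^2h}I_n\Big)+o(\log n)=\sigma^2\log n+o(\log n). \tag{A.10}$$
The summands $\omega\Psi_1I_n$ have bounded mean and are $O(n^{1/2})=o\{(n\log n)^{1/2}\}$. Lindeberg's condition therefore holds. The bias is $O(n^{-1/2})=o(r_n)$, so (A.9) gives (b). ∎

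#### Proof of Theorem 5

*Upper bounds.* For small $\eta$, the $S_d(\tau\mid H)$ are bounded below by a constant exceeding $\eta$ when $T\ge\tau-\eta>b$. So every member of $\mathcal M_\eta$ is a valid model. All members share the hazards, the law of $H$, the exit densities before $\tau$, and the laws of $\hat K$ and $\hat\omega$. Steps 1 and 2 above are therefore uniform over $\mathcal M_\eta$.

In Step 3, $\bar q$ changes by $O(\eta)$. Along any sequence in $\mathcal M_\eta$, every subsequential limit of $(\hat P_1-P_1)/r_n$ is thus centered normal with variance $\sigma^2+O(\eta)$. This proves attainment in (b).

*Likelihood ratios.* For a perturbation $w$, put
$$\Delta(t)=\sum_dw_dK_d(t)/K_d(T),$$
so that $\Delta(T)=0$. Given $H$, the observed exit densities are unchanged, the dropout density changes by $-\dot\Delta(t)$, and the probability that $Y(\tau)=1$ changes by $\Delta(\tau)$. Data from other stages do not enter the likelihood ratio.

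By (C3), some $\lambda_d(\tau)$ is positive. Hence $q(t\mid H)$ and $E\{Y(\tau)\mid H\}$ are bounded away from zero for $T\ge\tau-\eta$, if $\eta$ is small. The likelihood ratio of one individual is $1+\xi$, where $E\xi=0$, $|\xi|\lesssim|w|$, and
$$E(\xi^2\mid H)=\int_T^\tau\frac{\dot\Delta(t)^2}{q(t\mid H)}\,dt+\frac{\Delta(\tau)^2}{E\{Y(\tau)\mid H\}}\lesssim h\sup_t\dot\Delta(t)^2. \tag{A.11}$$

*Lower bound in (a).* For $m\ge3$, let $w^0(T)$ solve
$$\Delta^{(i)}(T)=0\quad(0\le i\le m-2),\qquad \Delta^{(m-1)}(T)=1.$$
By (C3), the solution exists, is continuous on $[b,\tau]$, and is nonzero at $\tau$. Take $w=\gamma w^0(T)I(h\le\epsilon_n)$ for a small constant $\gamma>0$. Taylor's theorem gives $|\dot\Delta|\lesssim\gamma h^{m-2}$. By (A.11),
$$nE\xi^2\lesssim\gamma^2n\epsilon_n^{2m-2}=\gamma^2,$$
while $P$ moves by $|E(\omega w)|\gtrsim\gamma\epsilon_n=\gamma r_n$.

For $m=2$, take $w_1=-w_2=\gamma I(\epsilon_n\le h\le\eta)/\{h(n\log n)^{1/2}\}$. This tends to zero uniformly, and again $nE\xi^2\lesssim\gamma^2$ and $|E(\omega w)|\gtrsim\gamma r_n$.

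In both cases the chi-squared divergence between the two samples is $(1+E\xi^2)^n-1$. For small $\gamma$, their total variation distance is at most $1/2$. Under one of the two models, any estimator then errs by at least half the separation with probability at least $1/4$.

*Lower bound in (b).* The assumptions give $\sigma>0$. For fixed $u\in\mathbb R$, take
$$w_1=-w_2=\frac{u\,\omega\,\bar q\;I(\epsilon_n\le h\le\eta)}{\beta^2h\,\sigma\,(n\log n)^{1/2}} .$$
This tends to zero uniformly, so the model belongs to $\mathcal M_\eta$ for large $n$. Its likelihood ratio is $1+u\xi_n$, where $\xi_n$ does not depend on $u$ and $\sup|\xi_n|\to0$. By (A.11),
$$E(u^2\xi_n^2\mid H)=w_1^2\beta^2h\{1+o(1)\}/\bar q\qquad\text{as }h\to0 .$$
Then (A.10) gives $nE\xi_n^2\to1$, and it shows that $P_1$ moves by $u\sigma r_n\{1+o(1)\}$. A Taylor expansion and Lindeberg's theorem give
$$\sum_i\log(1+u\xi_{ni})=u\sum_i\xi_{ni}-\frac{u^2}2+o_p(1),\qquad \sum_i\xi_{ni}\xrightarrow{d}N(0,1).$$

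These experiments are locally asymptotically normal with unit information, and $P_1/r_n$ has local derivative $\sigma$. In that situation, the Hájek–Le Cam minimax theorem bounds the limiting maximal risk of every estimator from below by $E\,\ell(\sigma|Z|)$ (van der Vaart and Wellner, 1996, Theorem 3.11.5). ∎
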